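# Exact worst-case convergence factor and optimal parameters of the AHSS iteration for generalized saddle-point problems

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We study the accelerated Hermitian and skew-Hermitian splitting (AHSS) iteration for saddle-point problems whose (2,2)-block need not vanish. For every pair of iteration parameters, we compute the largest spectral radius that is compatible with given bounds on the eigenvalues of the two diagonal blocks and on the singular values of the coupling block. The formula is an upper bound in all dimensions, and it is attained when the block sizes satisfy $p>q\ge2$. One of its terms comes from non-commuting blocks and is missed by a reduction to scalars. When the (2,2)-block is only known to be positive semidefinite with a given norm bound, we find all parameter pairs that minimize this worst-case factor. The known quasi-optimal parameters for a zero (2,2)-block remain optimal up to an explicit threshold. Beyond it, the optimum is the better of two explicit candidates.

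KEY WORDS: generalized saddle-point problem; Hermitian and skew-Hermitian splitting; optimal parameters; worst-case convergence factor

## 1. INTRODUCTION

This paper concerns linear systems with the coefficient matrix

$$A=\begin{bmatrix}B&E\\-E^*&C\end{bmatrix},\tag{1}$$

where $B\in\mathbb C^{p\times p}$ is Hermitian positive definite, $C\in\mathbb C^{q\times q}$ is Hermitian positive semidefinite, and $E\in\mathbb C^{p\times q}$ has rank $q\le p$. Stabilized mixed discretizations and regularized least-squares problems lead to such systems with $C\neq0$.

The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [1] was applied to (1) by Benzi and Golub [2]. Bai and Golub [3] introduced its two-parameter version, AHSS, which converges for all positive parameters [4]. For $C=0$, optimal parameters were found in [3, 5] in a setting equivalent to $B=I$. Bai [6, Theorem 3.1] then treated $C=0$ with general $B$, and obtained quasi-optimal parameters by minimizing an upper bound on the spectral radius. The case $C\ne0$ is left open in the conclusion of [6], even for $B=I$.

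For $C\neq0$, the spectra of the preconditioned matrices have been studied in [7] for scalar $C$, and eigenvalue estimates and clustering results appear in [8, 9]. The norm estimate of [1] also applies, but it equals one whenever $C$ is singular. Tight contraction factors are known for Douglas–Rachford splitting on classes of monotone operators [10, 11], but those classes do not retain the block structure of (1). To our knowledge, none of these works gives the exact worst-case factor of AHSS for (1), or the parameters that minimize it.

We obtain two results.

- Theorem 3.1 gives the exact worst-case spectral radius of AHSS, for all parameters and all spectral bounds on $B$, $C$ and $E$, when $p>q\ge 2$. No commutativity is assumed.
- Theorem 4.1 gives all minimizers of this quantity when the lower bound on $C$ is zero. It contains Bai's theorem as the case $C=0$, and shows that his factor is the exact minimax value there.

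Two ideas in the proofs come from earlier work. Describing operators by Gram matrices and combining the resulting inequalities with multipliers is the method of performance estimation [11–13]. The use of the neutrality of eigenvectors that belong to non-real eigenvalues follows [14, 15].

Section 2 recalls the iteration. Section 3 computes the worst-case factor, and Section 4 minimizes it. Examples are given in Section 5 and conclusions in Section 6. A monotonicity lemma is proved in the appendix.

We fix numbers $0<\eta_{\min}\le\eta_{\max}$, $0\le\nu_{\min}\le\nu_{\max}$ and $0<\mu_{\min}\le\mu_{\max}$. The class $\mathscr K$ consists of all matrices (1) such that

$$\eta_{\min}I\preceq B\preceq\eta_{\max}I,\qquad \nu_{\min}I\preceq C\preceq\nu_{\max}I,\qquad \mu_{\min}^2I\preceq E^*E\preceq\mu_{\max}^2I .$$

We put

$$\kappa_o=\frac{\eta_{\max}}{\eta_{\min}},\qquad K=\frac{\mu_{\max}}{\mu_{\min}},\qquad \tau_o=\frac{K-1}{K+1}.$$

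The Gram matrix of two vectors is $\operatorname{Gr}(f,g)=[f,g]^*[f,g]$, and $\operatorname{adj}$ denotes the adjugate.

## 2. THE AHSS ITERATION METHOD

Let $A_H$ and $A_S$ be the Hermitian and skew-Hermitian parts of $A$, and let $\Omega=\operatorname{diag}(\alpha I,\beta I)$ with $\alpha,\beta>0$. An AHSS step solves one system with $\Omega+A_H$ and one with $\Omega+A_S$. The iteration matrix is

$$\mathscr L(\alpha,\beta)=(\Omega+A_S)^{-1}(\Omega-A_H)(\Omega+A_H)^{-1}(\Omega-A_S).$$

The choice $\alpha=\beta$ gives HSS. Define

$$X=(\alpha I-B)(\alpha I+B)^{-1},\qquad Y=(\beta I-C)(\beta I+C)^{-1},\qquad G=E/\sqrt{\alpha\beta}.$$

Conjugation by $\Omega^{1/2}$ shows that $\lambda$ is an eigenvalue of $\mathscr L(\alpha,\beta)$ if and only if

$$X(u-Gv)=\lambda(u+Gv),\qquad Y(v+G^*u)=\lambda(v-G^*u)\tag{2}$$

for some $(u,v)\ne0$.

As $A$ ranges over $\mathscr K$, the matrices $X$ and $Y$ range over all Hermitian matrices with spectra in $[x_-,x_+]$ and $[y_-,y_+]$, where

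$$x_-=\frac{\alpha-\eta_{\max}}{\alpha+\eta_{\max}},\quad x_+=\frac{\alpha-\eta_{\min}}{\alpha+\eta_{\min}},\quad y_-=\frac{\beta-\nu_{\max}}{\beta+\nu_{\max}},\quad y_+=\frac{\beta-\nu_{\min}}{\beta+\nu_{\min}}.$$

To a singular value $e$ of $G$ we attach $c=(1-e^2)/(1+e^2)$. It ranges over $[c_-,c_+]$, where

$$c_-=\frac{\alpha\beta-\mu_{\max}^2}{\alpha\beta+\mu_{\max}^2},\qquad c_+=\frac{\alpha\beta-\mu_{\min}^2}{\alpha\beta+\mu_{\min}^2}.$$

Write $c_\pm=\cos(\phi\mp\Delta)$ with $0<\phi-\Delta\le\phi+\Delta<\pi$, and set

$$\tau=\max|c_\pm|,\qquad \sigma=\sin\Delta=\frac{\sqrt{\alpha\beta}\,(\mu_{\max}-\mu_{\min})}{\sqrt{(\alpha\beta+\mu_{\min}^2)(\alpha\beta+\mu_{\max}^2)}},\qquad c_0=\frac{c_++c_-}{2}.$$

Then

$$c_0=\cos\phi\cos\Delta,\qquad c_+c_-+\sigma^2=\frac{c_0^2}{1-\sigma^2},\qquad \arcsin\tau=\Big|\phi-\frac\pi2\Big|+\Delta.\tag{3}$$

For $p=q=1$, the equations (2) reduce to

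$$\lambda^2-c(x+y)\lambda+xy=0.\tag{4}$$

## 3. THE WORST-CASE CONVERGENCE FACTOR

Introduce the monic quadratic

$$Q(t)=(1-\sigma^2)(t-x_+y_+)(t-x_-y_-)+\sigma^2(t+x_+x_-)(t+y_+y_-)\tag{5}$$

and the following three numbers:

- $\rho_1=\max|x_\pm|$;
- $\rho_2$ is the largest modulus of a root of $\lambda^2-\tau(x+y)\lambda+xy$, over the four pairs $x\in\{x_-,x_+\}$, $y\in\{y_-,y_+\}$;
- $\rho_3$ is the square root of the largest nonnegative root of $Q$, or zero if there is no such root.

We shall prove that the worst-case factor is

$$\varrho(\alpha,\beta):=\max\{\rho_1,\rho_2,\rho_3\}.\tag{6}$$

By the Schur–Cohn test, for $r>0$ we have $\rho_2\le r$ if and only if

$$|xy|\le r^2\quad\text{and}\quad \tau r|x+y|\le r^2+xy\tag{7}$$

at the four pairs. Once the absolute values are resolved, these inequalities are affine in $x$ and in $y$ separately. They therefore extend to the rectangle $[x_-,x_+]\times[y_-,y_+]$. Hence the roots of (4) have modulus at most $\rho_2$ on the whole rectangle, for every $|c|\le\tau$. Note also that (7) holds automatically at a pair with $|x|,|y|\le r$.

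For any two real intervals $[x_-,x_+]$ and $[y_-,y_+]$, with lengths $\delta_x$ and $\delta_y$, put

$$F_x=\begin{bmatrix}x_+x_-&-\frac{x_++x_-}2\\-\frac{x_++x_-}2&1\end{bmatrix},\qquad F_y=\begin{bmatrix}1&-\frac{y_++y_-}2\\-\frac{y_++y_-}2&y_+y_-\end{bmatrix},\qquad F=\delta_yF_x+\delta_xF_y,$$

and

$$\omega_x=\operatorname{tr}F_x,\qquad \omega_y=\operatorname{tr}F_y,\qquad a=(1-x_+y_+)(1-x_-y_-).$$

In this notation, $Q(1)=(1-\sigma^2)a+\sigma^2\omega_x\omega_y$.

**Lemma 3.1**

(i) $\operatorname{tr}(F_x\operatorname{adj}F)=\delta_xa$, $\ \operatorname{tr}(F_y\operatorname{adj}F)=\delta_ya$, and $\det F=\delta_x\delta_ya$.

(ii) If $\delta_x,\delta_y>0$ and $xy<1$ on the rectangle, then $F\succ0$.

(iii) If $X$ is Hermitian with spectrum in $[x_-,x_+]$, then $\operatorname{tr}(F_x\operatorname{Gr}(f,Xf))\le0$. Conversely, if $\operatorname{Gr}(f,g)$ is real and $\operatorname{tr}(F_x\operatorname{Gr}(f,g))=0$, then $g=Xf$ for some such $X$. The same statements hold for $F_y$ and $\operatorname{Gr}(Yf,f)$.

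*Proof*

We have $\operatorname{tr}(F_x\operatorname{adj}F_x)=-\delta_x^2/2$, $\operatorname{tr}(F_y\operatorname{adj}F_y)=-\delta_y^2/2$ and $\operatorname{tr}(F_x\operatorname{adj}F_y)=a+\delta_x\delta_y/2$. This gives (i).

In (ii), the determinant is positive, and the quadratic form of $F$ at $(1,x_+)^T$ equals $\delta_x(1-x_+y_+)(1-x_+y_-)>0$.

Part (iii) is a one-vector form of [12, Theorem 3.3]. For a real Gram matrix, the trace equals $(g-x_+f)^*(g-x_-f)$, which proves the inequality. Suppose the trace is zero. If $\delta_x=0$, then $g=x_+f$. Otherwise $f_+=(g-x_-f)/\delta_x$ and $f_-=(x_+f-g)/\delta_x$ are orthogonal, with $f=f_++f_-$ and $g=x_+f_++x_-f_-$. Let $X$ equal $x_+$ on the span of $f_+$ and $x_-$ on its orthogonal complement. □

**Lemma 3.2**

For $A\in\mathscr K$, every real eigenvalue $\lambda$ of $\mathscr L(\alpha,\beta)$ satisfies $|\lambda|\le\max\{\rho_1,\rho_2\}$.

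*Proof*

Suppose that $|\lambda|$ is larger. The first equation in (2) gives $u=-(\lambda I-X)^{-1}(\lambda I+X)Gv$, so $v\neq0$. The matrix

$$M=G^*(\lambda I-X)^{-1}(\lambda I+X)G$$

is positive definite. Its eigenvalues lie in the interval swept out by $e^2(\lambda+x)/(\lambda-x)$, as $e$ and $x$ run through their ranges. Thus the eigenvalues of $N=(I-M)(I+M)^{-1}$ lie in the interval $J$ swept out by $n=(c\lambda-x)/(\lambda-cx)$.

With $f=(I+M)v\ne0$, the second equation in (2) reads $(Y/\lambda)Nf=f$. Since $|\lambda|>\max\{\rho_1,\rho_2\}$,

$$1-\frac{ny}{\lambda}=\frac{\lambda^2-c(x+y)\lambda+xy}{\lambda(\lambda-cx)}>0 .$$

Apply Lemma 3.1 to slight enlargements of $J$ and $\lambda^{-1}[y_-,y_+]$. Then $F\succ0$. However, the nonzero matrix $\Gamma=\operatorname{Gr}(f,Nf)=\operatorname{Gr}((Y/\lambda)Nf,Nf)$ satisfies $\operatorname{tr}(F\Gamma)\le0$ by part (iii). This is a contradiction. □

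The next inequality is the source of the constant $\sigma$.

**Lemma 3.3**

Let $A\in\mathscr K$, and suppose that

$$\|v\|^2-\|u\|^2=\|G^*u\|^2-\|Gv\|^2=:h.\tag{8}$$

If $W\succeq0$ is a Hermitian $2\times2$ matrix with $(1-\sigma^2)\det W=\sigma^2(1+\operatorname{tr}W)$, then

$$h\le\operatorname{tr}\big(W\operatorname{Gr}(u,Gv)\big).$$

*Proof*

Put $\Lambda=1+\operatorname{tr}W+\det W$. Then $\det W=\sigma^2\Lambda$ and $1+\operatorname{tr}W=(1-\sigma^2)\Lambda$. Define the real number $k$ by

$$W_{22}-W_{11}+(2+\operatorname{tr}W)k=2\Lambda c_0,$$

and let

$$\ell(e)=\frac{1-k}2-\frac{1+k}2e^2=\frac{c-k}{1+c}.$$

Write $h$ as $(1-k)/2$ times the first expression in (8) plus $(1+k)/2$ times the second. In singular vector coordinates of $G$, the difference $\operatorname{tr}(W\operatorname{Gr}(u,Gv))-h$ is then a sum of two kinds of terms. The first kind consists of the Hermitian forms

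$$(W_{11}+\ell(e_i))|u_i|^2+(e_i^2W_{22}-\ell(e_i))|v_i|^2+2e_i\operatorname{Re}(W_{21}\bar u_iv_i),\qquad i\le q.$$

The second kind consists of the terms $(W_{11}+\ell(0))|u_i|^2$ with $i>q$.

Each form of the first kind has nonnegative trace. Its determinant, multiplied by $(1+c)^2$, is

$$\begin{aligned}&(1-c^2)\det W+(c-k)(W_{22}-W_{11}-c\operatorname{tr}W)-(c-k)^2\\&\qquad=\Lambda\left[(c_+-c)(c-c_-)+(1-\sigma^2)\Big(k-\frac{c_0}{1-\sigma^2}\Big)^2\right]\ge0,\end{aligned}$$

where we used (3). These forms are therefore positive semidefinite.

Finally, $W_{11}+\ell(0)\ge0$. This is clear for $k\le-1$. For $k>-1$ it follows from $\ell(0)\ge\ell(e_1)\ge-W_{11}$. □

**Lemma 3.4**

For $A\in\mathscr K$, every non-real eigenvalue $\lambda$ of $\mathscr L(\alpha,\beta)$ satisfies $|\lambda|\le\varrho(\alpha,\beta)$.

*Proof*

Suppose that $r=|\lambda|>\varrho(\alpha,\beta)$. Divide $\lambda$, $X$, $Y$, $x_\pm$ and $y_\pm$ by $r$. We then have $|\lambda|=1$, $\omega_x>0$, $Q(1)>0$, and $xy<1$ on the rectangle. These strict inequalities survive a slight enlargement of the intervals. We may thus assume $\delta_x,\delta_y>0$, so that $F\succ0$.

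Let $f=u-Gv$, $g=v+G^*u$ and $Z=u^*Gv$. By (2),

$$\begin{aligned}\bar\lambda\,f^*Xf&=\|u\|^2-\|Gv\|^2+2\mathrm i\operatorname{Im}Z,\\ \bar\lambda\,g^*Yg&=\|v\|^2-\|G^*u\|^2+2\mathrm i\operatorname{Im}Z .\end{aligned}$$

Because $\lambda$ is not real, the imaginary parts give $f^*Xf=g^*Yg$. The real parts then give (8). Consequently,

$$\Gamma:=\operatorname{Gr}(f,Xf)=2V^*\operatorname{Gr}(u,Gv)V\neq0,\qquad \operatorname{Gr}(Yg,g)=\Gamma+2hI,$$

where $V=\frac1{\sqrt2}\left[\begin{smallmatrix}1&\lambda\\-1&\lambda\end{smallmatrix}\right]$ is unitary. Lemma 3.1(iii) yields

$$0\le\operatorname{tr}(F(\Gamma+2hI))\le2h\delta_y\omega_x,\qquad 0<\operatorname{tr}(F\Gamma)\le-2h\delta_x\omega_y .$$

Hence $h>0$ and $\omega_y<0$. The matrix $W_0=F/(\delta_x|\omega_y|)$ satisfies $\operatorname{tr}(W_0\Gamma)\le2h$. By Lemma 3.1(i),

$$(1-\sigma^2)\det W_0-\sigma^2(1+\operatorname{tr}W_0)=\frac{\delta_y}{\delta_x\omega_y^2}\,Q(1)>0 .$$

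There is therefore a $t\in[0,1)$ for which $W=tVW_0V^*$ satisfies the hypothesis of Lemma 3.3. That lemma gives $h\le\frac t2\operatorname{tr}(W_0\Gamma)\le th$, a contradiction. □

**Lemma 3.5**

If $\rho_3>\max\{\rho_1,\rho_2\}$, then there is an $A\in\mathscr K$ with $p=q=2$ for which $\mathscr L(\alpha,\beta)$ has an eigenvalue of modulus $\rho_3$.

*Proof*

Divide $x_\pm$ and $y_\pm$ by $\rho_3$. Then $Q(1)=0$, $a>0$ and $\omega_x>0$. It follows that $\sigma>0$, $\omega_y<0$ and $\delta_y>0$. Moreover, $\operatorname{tr}F>0$: this follows from Lemma 3.1(ii) if $\delta_x>0$, and from $F=\delta_yF_x$ if $\delta_x=0$.

We first choose the Gram matrices. Put

$$h=\sigma^2\,\frac{\delta_y\omega_x-\delta_x\omega_y}{\operatorname{tr}F},\qquad \Xi=(1-\sigma^2)\Big(\frac{2\operatorname{adj}F}{\operatorname{tr}F}-I\Big)=:\begin{bmatrix}-\xi_1&\xi_2\\\xi_2&\xi_1\end{bmatrix},$$

and

$$\begin{aligned}\Gamma_x&:=(1-h)I+\Xi=\frac{2}{\operatorname{tr}F}\big[(1-\sigma^2)\operatorname{adj}F+\sigma^2\delta_x\omega_yI\big],\\ \Gamma_y&:=(1+h)I+\Xi=\frac{2}{\operatorname{tr}F}\big[(1-\sigma^2)\operatorname{adj}F+\sigma^2\delta_y\omega_xI\big].\end{aligned}$$

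Lemma 3.1(i) and $Q(1)=0$ give

$$\operatorname{tr}(F_x\Gamma_x)=\operatorname{tr}(F_y\Gamma_y)=0,\qquad \xi_1^2+\xi_2^2=(1-\sigma^2)\Big(1-\frac{h^2}{\sigma^2}\Big).\tag{9}$$

Next we realize these matrices by vectors. Let $c_0'=c_0$ if $|c_0|\le|\xi_2|$, and let $c_0'=|\xi_2|$ otherwise. Define $\phi'\in(0,\pi)$ by $\cos\phi'\cos\Delta=c_0'$. Since $|\phi'-\pi/2|\le|\phi-\pi/2|$, the angles $\phi'\mp\Delta$ lie in $(0,\pi)$, and their cosines lie in $[-\tau,\tau]$ by (3).

From $c_0'^2\le\xi_2^2$ and (9) we get $|h|\le\sin\phi'\sin\Delta$. We may thus write $h=\sin\phi'\sin\Delta\cos2\psi$. With $\varphi_{1,2}=(\phi'\mp\Delta)/2$, take

$$G=\begin{bmatrix}\tan\varphi_1&0\\0&\tan\varphi_2\end{bmatrix},\qquad u=\begin{bmatrix}\cos\varphi_1\sin\psi\\\cos\varphi_2\cos\psi\end{bmatrix},\qquad v=\mathrm e^{\mathrm i\gamma}\begin{bmatrix}\cos\varphi_1\cos\psi\\\cos\varphi_2\sin\psi\end{bmatrix}.$$

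Then

$$\|u\|^2=\frac{1+c_0'-h}2=1-\|G^*u\|^2,\qquad \|v\|^2=\frac{1+c_0'+h}2=1-\|Gv\|^2 .$$

The number $Z=u^*Gv$ satisfies $2Z=\mathrm e^{\mathrm i\gamma}\sin2\psi\sin\phi'\cos\Delta$. By (9), $4|Z|^2=\xi_1^2+\xi_2^2-c_0'^2$. Choose $\gamma$ so that

$$2Z=\xi_1+\mathrm i\sqrt{\xi_2^2-c_0'^2}.$$

Choose $\lambda$ with $|\lambda|=1$ and $\lambda(c_0'+2\mathrm i\operatorname{Im}Z)=\xi_2$, taking $\lambda$ real when $\operatorname{Im}Z=0$. Then

$$\operatorname{Gr}\big(u-Gv,\ \lambda(u+Gv)\big)=\Gamma_x,\qquad \operatorname{Gr}\big(\lambda(v-G^*u),\ v+G^*u\big)=\Gamma_y .$$

By (9) and Lemma 3.1(iii), there are Hermitian matrices $X$ and $Y$, with spectra in the prescribed intervals, that satisfy (2). Undoing the scaling gives an eigenvalue of modulus $\rho_3$.

It remains to check that $G$ is admissible. If $c_0'\ne c_0$, then $\operatorname{Im}Z=0$, so the eigenvalue is real. Apply Lemma 3.2 with the singular value bounds of the constructed $G$. The corresponding $\tau$, and hence $\rho_2$, is no larger than the original one, so we obtain $\rho_3\le\max\{\rho_1,\rho_2\}$. This contradicts the hypothesis. Thus $\phi'=\phi$, and the constructed matrix belongs to $\mathscr K$. □

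These lemmas combine into our first main result.

**Theorem 3.1**

Let $\alpha,\beta>0$, and let $\varrho(\alpha,\beta)$ be defined by (6). Then $\rho(\mathscr L(\alpha,\beta))\le\varrho(\alpha,\beta)$ for every $A\in\mathscr K$, in all dimensions $p\ge q\ge1$. For any fixed dimensions $p>q\ge2$,

$$\max_{A\in\mathscr K}\rho(\mathscr L(\alpha,\beta))=\varrho(\alpha,\beta).$$

If $\nu_{\min}=0$, this equality also holds for $p=q\ge2$.

*Proof*

The upper bound is given by Lemmas 3.2 and 3.4.

For $p>q$, the value $\rho_1$ is the modulus of an eigenvalue when $B$ is a suitable multiple of $I$: take $v=0$ and $G^*u=0$ in (2). The value $\rho_2$ is attained in (4) with $|c|=\tau$. The value $\rho_3$ is attained by Lemma 3.5 whenever it exceeds the other two. Direct sums extend these examples to the required dimensions.

If $\nu_{\min}=0$, then $y_+=1$ and $\rho_2\ge\sqrt{\rho_1}\ge\rho_1$. The first example is then not needed. □

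We remark that the derivation in [6] restricts a Rayleigh quotient of $EE^*$ to $\{0\}\cup[\mu_{\min}^2,\mu_{\max}^2]$. For $p>q$, this quotient can also take values in the gap. The proof above does not use that restriction.

## 4. THE OPTIMAL ITERATION PARAMETERS

In this section $\nu_{\min}=0$, so that $y_+=1$. Put

$$\chi=\frac{\mu_{\min}\mu_{\max}}{\eta_{\min}\nu_{\max}},$$

with $\chi=\infty$ if $\nu_{\max}=0$. We parametrize convergence factors by $s\in[0,1)$ through the increasing function

$$r(s)=\frac{s}{1+\sqrt{1-s^2}} .$$

With $r=r(s)$ and $\varepsilon=\sqrt{1-s^2}$, we have $s=2r/(1+r^2)$ and $\varepsilon=(1-r^2)/(1+r^2)$.

For $s>0$, let

$$\vartheta_1(s)=\frac{1-\kappa_o\varepsilon^2}{s}=\kappa_os-\frac{\kappa_o-1}{s}\le s .$$

This function is strictly increasing, with inverse

$$S(t)=\frac{t+\sqrt{t^2+4\kappa_o(\kappa_o-1)}}{2\kappa_o}.$$

We write $s_o=S(\tau_o)$, and note that $\tau_o\le s_o<1$.

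Given $s\in(0,1)$ and $(\alpha,\beta)$, introduce

$$w=\frac{\alpha\beta}{\mu_{\min}\mu_{\max}},\qquad \vartheta=\frac1s\Big(1-\frac{\varepsilon\eta_{\max}}{\alpha}\Big),\qquad U=\frac{\eta_{\min}}{\varepsilon\alpha}=\frac{1-\vartheta s}{1-\vartheta_1s}.$$

With $\bar w=\max\{w,1/w\}$, the constants of Section 2 become

$$\tau=\frac{K\bar w-1}{K\bar w+1}\ge\tau_o,\qquad \sigma^2=\frac{(K-1)^2\bar w}{(1+K\bar w)(K+\bar w)}.\tag{10}$$

In particular, $\sigma$ is nonincreasing in $\bar w$, and $\sigma=\tau=\tau_o$ at $w=1$.

**Lemma 4.1**

Let $0<s<1$ and $r=r(s)$.

(i) The inequalities $x_+\le r^2$, $U\ge1$ and $\vartheta\le\vartheta_1$ are equivalent.

(ii) $r^2+x_-=\vartheta r(1+x_-)$.

(iii) If $\nu_{\max}>0$, then $Q(r^2)$ is a positive multiple of

$$P:=(U-1)\big(\vartheta+(s-\vartheta)\chi wU\big)-s\sigma^2U(1-\chi w).\tag{11}$$

Consequently, $\varrho(\alpha,\beta)\le r$ implies $\tau_o\le\tau\le\vartheta\le\vartheta_1$, and also $P\ge0$ if $\nu_{\max}>0$.

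*Proof*

Parts (i) and (ii) follow by substitution.

For (iii), put $U'=\beta/(\varepsilon\nu_{\max})=\chi wU$. Then

$$x_+=\frac{1-\varepsilon U}{1+\varepsilon U},\qquad y_-=\frac{\varepsilon U'-1}{\varepsilon U'+1},\qquad x_-=\frac{\varepsilon-(1-\vartheta s)}{\varepsilon+(1-\vartheta s)}.$$

After a common positive factor is removed, $Q(r^2)$ becomes

$$(1-\sigma^2)(U-1)\big(\vartheta+(s-\vartheta)U'\big)+\sigma^2(U'-1)\big(\vartheta+(s-\vartheta)U\big),$$

which equals $P$.

The last assertion follows from (7) at $(x_+,1)$ and $(x_-,1)$, and from $\rho_3\le r$. □

Suppose now that $\chi<1$ and $K>1$. Let $H(s)$ be the value of (11) at $w=1$ and $\vartheta=\sigma=\tau_o$. Explicitly,

$$H(s)=\chi U_o\big[(s-\tau_o)(U_o-1)+s\tau_o^2\big]+\tau_o\big[(1-\tau_os)U_o-1\big],\qquad U_o=\frac{1-\tau_os}{\kappa_o(1-s^2)}.\tag{12}$$

The logarithmic derivative of $(1-\tau_os)U_o$ is

$$\frac{2(s-\tau_o)}{(1-\tau_os)(1-s^2)}.$$

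Thus $(1-\tau_os)U_o$ and $U_o$ both increase on $[s_o,1)$. Since $U_o=1$ at $s_o$, the function $H$ is strictly increasing there. It rises from $H(s_o)=s_o\tau_o^2(\chi-1)<0$ to $+\infty$.

We denote its unique zero in $(s_o,1)$ by $s_a$. This is a root of $(1-s^2)^2H(s)$, which is a polynomial of degree at most four. We also put

$$s_b=S(\tau_b),\qquad \tau_b=\frac{\eta_{\min}\nu_{\max}-\mu_{\min}^2}{\eta_{\min}\nu_{\max}+\mu_{\min}^2}=\frac{K/\chi-1}{K/\chi+1}>\tau_o .$$

The candidates for the optimum have the two forms

$$\alpha=\frac{\eta_{\max}\sqrt{1-s^2}}{1-\tau_os},\qquad \beta=\frac{\mu_{\min}\mu_{\max}}{\alpha},\tag{13}$$

and

$$\alpha=\frac{\eta_{\min}}{\sqrt{1-s^2}},\qquad \beta=\nu_{\max}\sqrt{1-s^2}.\tag{14}$$

**Theorem 4.1**

Let $\nu_{\min}=0$, and let $\varrho_{\rm opt}=\inf_{\alpha,\beta>0}\varrho(\alpha,\beta)$. By Theorem 3.1, this is the minimax convergence factor of AHSS on $\mathscr K$ for any fixed $p\ge q\ge2$.

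(a) Suppose that $\eta_{\min}\nu_{\max}\le\mu_{\min}\mu_{\max}$ or $\mu_{\min}=\mu_{\max}$. Then $\varrho_{\rm opt}=r(s_o)$, and the unique minimizer is (13) with $s=s_o$.

(b) Otherwise,

$$\varrho_{\rm opt}=r\big(\min\{s_a,s_b\}\big)>r(s_o).$$

The pair (13) with $s=s_a$ is a minimizer if $s_a\le s_b$. The pair (14) with $s=s_b$ is a minimizer if $s_b\le s_a$. There are no other minimizers.

*Proof*

If $s_o=0$, then $\kappa_o=K=1$. In this case $\varrho=0$ exactly when $x_\pm=\tau=0$, which proves (a). From now on, assume $s_o>0$.

*Step 1: each listed pair has $\varrho=r:=r(s)$.*

For (13) we have $w=1$ and $\vartheta=\tau=\tau_o$. For (14) with $s=s_b$ we have $w=1/\chi$, $U=1$ and $\vartheta=\vartheta_1=\tau_b=\tau$. In all cases, $\vartheta=\tau$ and $U\ge1$.

By Lemma 4.1(ii), $r$ is a root of $\lambda^2-\tau(x_-+1)\lambda+x_-$, so $\varrho\ge r$. Parts (i) and (ii) of that lemma also give

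$$-r^2\le x_-\le x_+\le r^2 .$$

Thus $\rho_1\le r$, and the first inequality in (7) holds on the rectangle. The second inequality holds at $(x_-,1)$, and hence at $(x,1)$ for all $x\ge x_-$. It also holds at $(x,-r)$ for $x\in[x_-,x_+]$. By convexity, it holds for all such $x$ and all $y\in[-r,1]$.

We now distinguish three cases.

First, consider (a) with $\chi\ge1$, or the pair (14). Here $\beta\ge\varepsilon\nu_{\max}$, that is, $y_-\ge-r^2$. Therefore $\rho_2\le r$. The four linear factors in (5) are positive for $t>r^2$, so $\rho_3\le r$.

Second, consider (a) with $K=1$. Here $\tau=\sigma=0$, and $\rho_2,\rho_3\le r$ follows directly from $|x_\pm|\le r^2$.

Third, consider (13) with $s=s_a$. Here $\sigma=\tau$, $x_+<r^2$ and $Q(r^2)=0$. The product of the roots of $Q$ is $x_+x_-y_-$, whose modulus is at most $r^4$. Hence $\rho_3=r$.

It remains to verify the second inequality in (7) at $y=y_-$ when $y_-<-r$. Divide $x_\pm$ and $y_\pm$ by $r$. The worst value of $x$ is $x_+$, so we need

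$$1+\tau x_++y_-(\tau+x_+)\ge0 .$$

This is clear if $\tau+x_+\le0$. Otherwise it means that

$$y_-\ge\hat y:=-\frac{1+\tau x_+}{\tau+x_+}.$$

The identity $\vartheta=\tau$ now reads $y_+(\tau-x_-)=1-\tau x_-$, so $\tau>x_-$. Regard $Q(1)$ as an affine function of $y_-$. It is positive at $0$ and vanishes at the actual value $y_-<0$, so it is increasing. At $\hat y$, substitution gives the value

$$-\frac{(1-\tau^2)(x_++x_-)^2}{(\tau-x_-)(\tau+x_+)}\le0 .$$

Hence $\hat y\le y_-$, as required.

*Step 2: no other pair does as well.*

In case (a), suppose that $\varrho(\alpha,\beta)\le r(s_o)$. Since $\vartheta_1(s_o)=\tau_o$, Lemma 4.1 forces $\tau=\vartheta=\tau_o$. By (10), $w=1$, and the pair is (13).

In case (b), put $s=\min\{s_a,s_b\}$ and suppose that $\varrho(\alpha,\beta)\le r(s)$. Then $H(s)\le0$ and $\tau_o<\vartheta_1\le\tau_b$. Let

$$z=\frac{1+\vartheta}{1-\vartheta},\qquad z_1=\frac{1+\vartheta_1}{1-\vartheta_1}.$$

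Lemma 4.1 and (10) give $P\ge0$ and

$$K\le K\bar w\le z\le z_1\le K/\chi .\tag{15}$$

If $z=z_1$, then $U=1$, and $P\ge0$ implies $\chi w\ge1$. By (15), $w=1/\chi$ and $z_1=K/\chi$. Thus $s=s_b$ and the pair is (14).

If $z<z_1$, keep $\vartheta$ and $U$ fixed and replace $w$ by $z/K$. This does not decrease $w$ and does not increase $\sigma$. Since $U\ge1$, $s\ge\vartheta$ and $\chi z/K\le1$, it does not decrease (11). In the notation of Lemma A1, we therefore have $P(z)\ge0$, while $P(K)=H(s)\le0$. That lemma forces $z=K$. It follows that $w=1$, $\vartheta=\tau_o$ and $H(s)=0$. Thus $s=s_a$ and the pair is (13). □

At $s=s_o$, formula (13) gives

$$\alpha^2=\frac{\eta_{\min}\eta_{\max}}{1-\tau_os_o},\qquad r(s_o)^2=\frac{\alpha-\eta_{\min}}{\alpha+\eta_{\min}}.$$

These are the parameter and the factor of [6, Theorem 3.1], whose auxiliary constant equals $(1-\tau_o^2)/(1-\tau_os_o)$. For $q\geq2$, Bai's factor is therefore the exact minimax value when $C=0$. If also $\mu_{\min}<\mu_{\max}$, it can be guaranteed for all $0\preceq C\preceq\nu_{\max}I$ if and only if

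$$\nu_{\max}\le\frac{\mu_{\min}\mu_{\max}}{\eta_{\min}}.$$

## 5. EXAMPLES

The first example shows that $\rho_3$ cannot be omitted from (6). Take $\alpha=\beta=1$ and

$$B=\tfrac45I_2,\qquad E=\begin{bmatrix}\frac12&0\\0&2\end{bmatrix},\qquad C=\begin{bmatrix}1&1\\1&1\end{bmatrix},$$

and let the bounds be the extreme eigenvalues and singular values. Then $x_\pm=1/9$, $y_+=1$, $y_-=-1/3$ and $\tau=\sigma=3/5$. Hence

$$\rho_1=\tfrac19,\qquad\rho_2=\tfrac13,\qquad Q(t)=\big(t-\tfrac5{27}\big)\big(t+\tfrac1{45}\big).$$

The characteristic polynomial of $\mathscr L(1,1)$ is $(\lambda^2+\frac5{27})(\lambda^2-\frac1{45})$. Its spectral radius is $\rho_3=\sqrt{5/27}\approx0.430$, whereas the scalar equation (4) would predict at most $1/3$.

The second example shows that the relation $\alpha\beta=\mu_{\min}\mu_{\max}$, which is optimal for $C=0$, can cease to be optimal even for $B=I$. Let

$$\eta_{\min}=\eta_{\max}=\mu_{\min}=1,\qquad \mu_{\max}=9,\qquad \nu_{\min}=0,\qquad \nu_{\max}=19.$$

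Then $s_b=9/10$ and $H(s_b)\approx-0.035<0$, so $s_b<s_a$. The unique optimum is

$$\alpha=\frac{10}{\sqrt{19}},\qquad \beta=\frac{19\sqrt{19}}{10},\qquad \varrho_{\rm opt}=\frac{9}{10+\sqrt{19}},$$

with $\alpha\beta=19$ instead of $9$.

The third example measures the cost of using the parameters for $C=0$ when $C$ is large. Let $\nu_{\min}=0$ and $K>1$. The equation $H(s_a)=0$ implies $(1-\tau_os_a)^2<\kappa_o(1-s_a^2)$. Since $1-r(s)\ge\frac12\sqrt{1-s^2}$, we obtain

$$1-\varrho_{\rm opt}\ge\frac{1-\tau_o}{2\sqrt{\kappa_o}}\tag{16}$$

throughout case (b) of Theorem 4.1. As $\nu_{\max}\to\infty$, we have $s_b\to1$, so the optimal pair is eventually (13).

Now keep instead the pair $(\alpha_o,\beta_o)$ given by (13) at $s=s_o$, and let $\nu_{\max}\to\infty$. Then $x_+=r(s_o)^2$ and $y_-\to-1$. In the limit, $\rho_2$ is at least the positive root $r'$ of

$$r^2-\tau_o(1-x_+)r-x_+=0.$$

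The other root is nonpositive, so $1-r'\le(1-\tau_o)(1-x_+)$. Also $1-x_+\le2\sqrt{1-s_o^2}$ and $\kappa_o(1-s_o^2)=1-\tau_os_o\le1-\tau_o^2\le4/K$. Therefore

$$\limsup_{\nu_{\max}\to\infty}\big(1-\varrho(\alpha_o,\beta_o)\big)\le\frac{4(1-\tau_o)}{\sqrt{\kappa_oK}} .$$

Comparison with (16) shows that, in this limit, the optimal parameters enlarge the worst-case gap $1-\varrho$ by a factor of at least $\sqrt K/8$.

## 6. CONCLUSION

For $p>q\geq2$, the worst-case convergence factor of AHSS on the class $\mathscr K$ is the elementary expression (6). Setting $\alpha=\beta$ gives the corresponding result for HSS. For $\nu_{\min}=0$, Theorem 4.1 determines the optimal AHSS factor and all optimal parameters. This answers the parameter question of [6] for AHSS with a semidefinite (2,2)-block, in terms of spectral bounds as in that paper.

Optimality here is over the class $\mathscr K$, and an individual matrix may admit better parameters. For $\nu_{\min}>0$, Theorem 3.1 reduces the choice of parameters to the minimization of an explicit function of two variables, but we have not solved that minimization in closed form.

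## APPENDIX A

**Lemma A1**

Let $K>1$ and $\tau_o<\vartheta_1\le s<1$. Put $z_1=(1+\vartheta_1)/(1-\vartheta_1)$, and let $0<\chi\le K/z_1$. For $K\le z<z_1$, let $P(z)$ be the expression (11) with

$$\vartheta=\frac{z-1}{z+1},\qquad w=\frac zK,\qquad \sigma^2=\frac{(K-1)^2z}{(1+z)(K^2+z)},\qquad U=\frac{1-\vartheta s}{1-\vartheta_1s}.$$

If $P(K)\le0$, then $P(z)<0$ for $K<z<z_1$.

*Proof*

Put

$$m=\frac{1+s}{1-s}\ge z_1,\qquad d=\frac{1+z_1}{z_1(1+m)},\qquad \theta=\frac{\chi z_1}{K}\in(0,1],$$

and

$$L(z)=\frac{sU}{U-1}=\frac{1-\vartheta s}{\vartheta_1-\vartheta}=\frac{dz_1(z+m)}{z_1-z},\qquad f(z)=\frac{\vartheta}{\sigma^2z}=\frac{(z-1)(z+K^2)}{(K-1)^2z^2}.$$

Then

$$\frac{P(z)}{(U-1)\sigma^2z}=(1-\theta)\Phi_0(z)+\theta\Phi_1(z),$$

where

$$\Phi_0=f-\frac Lz,\qquad \Phi_1=f-d\Big(1+\frac mz\Big)+\frac{2d}{(K-1)^2(z_1+m)}\,\frac{(m^2-z^2)(K^2+z)}{z(1+z)}.$$

It suffices to prove that $\Phi_0$ and $\Phi_1$ are strictly decreasing on $[K,z_1)$.

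The terms containing $\chi$ in $P(K)$ are nonnegative. Hence $P(K)\le0$ implies $L(K)\ge1/\tau_o$, that is,

$$\vartheta_1\le2\tau_o-\tau_o^2s.\tag{A1}$$

Since $s\ge\vartheta_1$, this gives $\vartheta_1\le2\tau_o/(1+\tau_o^2)$, or equivalently $z_1\le K^2$.

*The function $\Phi_0$.* The expression

$$-z^2\Phi_0'=\frac{K^2-1-2K^2/z}{(K-1)^2}+d\left[\frac{(z_1+m)z^2}{(z_1-z)^2}-m\right]$$

is strictly increasing in $z$. At $z=K$ it equals

$$1-\frac2{(K-1)^2}+KL'(K)-L(K).$$

We have $2KL'(K)=(1-\tau_o^2)(1-s\vartheta_1)/(\vartheta_1-\tau_o)^2$. By (A1),

$$2KL'(K)-\big(L(K)^2-1\big)=\frac{(s-\vartheta_1)(2\tau_o-\tau_o^2s-\vartheta_1)}{(\vartheta_1-\tau_o)^2}\ge0 .$$

The value at $K$ is therefore at least $\frac12(L(K)-1)^2-2/(K-1)^2$. This is nonnegative, because $L(K)-1\ge1/\tau_o-1=2/(K-1)$. Thus $\Phi_0'<0$ for $z>K$.

*The function $\Phi_1$.* Differentiation gives

$$-(K-1)^2z^2\Phi_1'=\Big[K^2-1-\frac{2K^2}z-(K-1)^2dm\Big]+\frac{2d}{z_1+m}D,$$

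where

$$D=(m^2+z^2)\frac{K^2+z}{1+z}+(m^2-z^2)\frac{z(K^2-1)}{(1+z)^2}.$$

Since $dm<1+1/K$ and $z\ge K$, the square bracket exceeds $-(K^2+1)/z$. Since $K\le z\le m$,

$$zD\ge K^2(m^2+z^2)+K^2\tau_o(m^2-z^2)\ge\frac{2K^3(m^2+K)}{K+1}.$$

It is therefore enough to show that

$$4K^3(m^2+K)\ge(K+1)(K^2+1)(1+m)\,\frac{z_1(z_1+m)}{1+z_1}.\tag{A2}$$

The right-hand side increases with $z_1$, so we may replace $z_1$ by $\min\{m,K^2\}$.

If $m\le K^2$, then (A2) becomes $2K^3(1+K/m^2)\ge(K+1)(K^2+1)$. The left-hand side is at least $2K^3+2$, and

$$2K^3+2-(K+1)(K^2+1)=(K-1)^2(K+1)\ge0 .$$

If $m\ge K^2$, then (A2) becomes

$$4K(m^2+K)-(K+1)(1+m)(K^2+m)\ge0 .$$

The left-hand side is a convex quadratic in $m$. At $m=K^2$, its value is $2K^2(K-1)^2(K+1)\ge0$ and its slope is $8K^3-(K+1)(1+3K^2)\ge0$.

Thus (A2) holds in both cases, and $\Phi_1'<0$. □
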